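# Local minimizers of orthogonally weighted $\ell_{2,1}$ regularization: a sharp threshold in the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonally weighted $\ell_{2,1}$ ($ow\ell_{2,1}$) regularizer for joint sparse recovery is rank aware: high rank makes its global minimizer correct. We ask what the rank $r$ does to its local minimizers. For an $M\times N$ Gaussian matrix and an incoherent signal, we find a sharp threshold at $r=\sqrt{M/2}$. Below it, almost none of the $\binom NM$ basic solutions is a local minimizer. Above it, almost all are strict local minimizers. We also determine the threshold for the relaxed functionals used in continuation, and for signals of maximal rank. The effect cannot be removed by designing the measurements: if $r=(1-o(1))M$ and $N\ge 2M$, every full spark matrix produces at least $\binom NM^{1-o(1)}$ strict local minimizers.

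## 1. Introduction

In joint sparse recovery one observes $Y=AX$, where $A\in\mathbb R^{M\times N}$ is known, $M<N$, and $X\in\mathbb R^{N\times K}$ has rank $r$ and $s$ non-zero rows. Petrosyan, Tran and Webster [11] proposed to recover $X$ by minimizing
$$ow\ell_{2,1}(Z)=\|Z(Z^TZ)^{\dagger/2}\|_{2,1},$$
the sum of the row norms of an orthonormal basis of the column space of $Z$. Petrosyan, Pieper and Tran proved that this method is rank aware: if $r=s<\operatorname{spark}(A)$, then $X$ is the unique global minimizer [10, Theorem 3.3]. They also introduced a family of functionals $\Psi_\gamma$, which leads to the problems
$$\min_Z\ \Psi_\gamma(Z)=\big\|Z\big(\gamma I+(1-\gamma)Z^TZ\big)^{\dagger/2}\big\|_{2,1}\quad\text{subject to } AZ=Y. \tag{1}$$
Their algorithm applies local descent to a penalized form of (1), while lowering $\gamma$ from the convex case $\gamma=1$ toward $ow\ell_{2,1}$ at $\gamma=0$.

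Since the algorithm is local, it is natural to ask whether high rank also makes the wrong local minimizers scarce. There is a natural supply of candidates. Any $M$ independent columns of $A$ carry exactly one solution of $AZ=Y$, called a *basic solution*, and an exhaustive search would inspect these $\binom NM$ matrices. We show that high rank turns almost all of them into local minimizers. Our results are the following.

i) Let $A$ be Gaussian and $X$ incoherent, and suppose for simplicity that $X^TX=\sigma^2I$ and $\gamma/(1-\gamma)=O(\sigma^2)$. The fraction of basic solutions that are local minimizers of (1) tends to one if the limit of
$$\frac{M}{2r^2}+\left(\frac{\gamma}{(1-\gamma)(1-M/N)\sigma^2}\right)^2 \tag{2}$$
is below one, and to zero if it is above one (Theorem 4.1).

ii) For $\gamma=0$, every full spark matrix and all data of rank $r=M-m\ge 2M/3$ give at least $\binom NM(eN/m)^{-4m}$ strict local minimizers (Theorem 5.1).

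iii) For $\gamma=0$ and $r=s$, where global recovery is guaranteed, the Gaussian threshold is $(1-M/N)s=\sqrt{M/2}$. If $N\ge M+s$, then almost every matrix gives at least $2^s$ local minimizers, even below this threshold (Section 6).

The mechanism is simple. An orthonormal basis of the column space of a typical basic solution has row norms that agree to relative precision $r^{-1/2}$. Equal row norms *maximize* $ow\ell_{2,1}$ for a given support and rank, so the gradient on the support is small. Every feasible move switches on a new row, and this has a first order cost. At high rank the small gradient cannot pay that cost.

These are statements about the landscape. We do not determine which local minimizer an algorithm reaches from a given starting point.

### 1.1. Notational conventions

We take $K=r<M$ (see Remark 3.2) and put $m=M-r$. The matrix $A$ has full spark, meaning that any $M$ of its columns $a_n$ are independent. Rows of other matrices are written as column vectors $x_n,z_n,u_n$, and $S$ is the row support of $X$. For an index set $B$, $A_B$ consists of columns of $A$, while $Z_B$ consists of rows of $Z$. A *basis* is a set $B\subset\{1,\dots,N\}$ of size $M$, and $Z^B$ is its basic solution.

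For $\gamma\in[0,1)$ we set
$$\eta=\frac{\gamma}{1-\gamma},\qquad \psi(Z)=\sqrt{1-\gamma}\,\Psi_\gamma(Z)=\|Z(\eta I+Z^TZ)^{-1/2}\|_{2,1}.$$
The inverse exists because every feasible $Z$ has rank $r$. The matrix $\operatorname{sgn}(U)$ has rows $u_n/\|u_n\|$, with zero rows left unchanged. We write $\|\cdot\|$ for the Euclidean and operator norms. The symbols $O_P,o_P$ denote bounds in probability, and for matrices they refer to the operator norm. Finally, $\chi_k$ is the length of a standard Gaussian vector in $\mathbb R^k$.

### 1.2. Organization

Section 2 reviews related work. Section 3 gives a test for local minimality and shows that the minimizers it detects survive noise and penalization. Sections 4, 5 and 6 treat Gaussian matrices, arbitrary matrices and maximal rank. Estimates for random orthonormal matrices are collected in the appendix.

## 2. Literature review

**$ow\ell_{2,1}$ regularization.** In [11, Section 5] it is reported that descent sometimes misses the global minimum when $r=s$, and random restarts are used as a remedy. The paper [10] derives first order conditions and proves that accumulation points of its bounded iterates satisfy them, provided that $\gamma>0$ or the limit has full rank. Our Lemma 3.1 specializes its expansion [10, Theorem A.6]. We know of no earlier count of local minimizers for $r>1$, or threshold for their appearance.

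**$\ell_1/\ell_2$ regularization.** For $r=1$ the functional is $\ell_1/\ell_2$. Conditions under which the true signal is a local minimizer are given in [12, 16]. In this case local minimizers are basic solutions, and global minimization is strongly NP-hard; see [13].

**Other nonconvex penalties.** For $\ell_p$ with $p<1$, every basic solution is a local minimizer [3], because the penalty has infinite slope at zero. Wipf and Rao [15] asked which basic solutions remain local minimizers for sparse Bayesian learning, and we adopt their point of view. The functional $ow\ell_{2,1}$ is locally Lipschitz on the feasible set, so the argument for $\ell_p$ does not apply. As a function of the column space, it is a least absolute deviations energy of the kind surveyed in [5]. For factorized low-rank recovery, exponentially many spurious minimizers are constructed in [17], and [7] shows that a larger search rank can worsen the landscape. In our setting the rank is a property of the signal. At $r=s$ the recovery problem itself is solved by MUSIC [1], so the traps are created by the functional.

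**Subset selection.** Section 5 adapts the exchange and averaging arguments of subset selection and optimal design [2, 6]. The determinant potential used in optimal design has to be multiplied by a product of leverage scores.

## 3. Basic solutions

### 3.1. The constrained problem

Given a basis $B$, let $Z=A_B^{-1}Y$ and choose $U\in\mathbb R^{M\times r}$ with
$$UU^T=Z(\eta I+Z^TZ)^{-1}Z^T. \tag{3}$$
Define
$$F(U)=(I-UU^T)\operatorname{sgn}(U),\qquad \rho_B=\max_{j\notin B}\|F(U)^TA_B^{-1}a_j\|.$$
Two choices of $U$ differ by an orthogonal factor on the right, so $\rho_B$ does not depend on the choice.

**Lemma 3.1.** *If $\rho_B<1$, then $Z^B$ is a strict local minimizer of (1). If $\rho_B>1$ and $Z^B$ has support $B$, then it is not a local minimizer.*

*Proof.* Let $W=(\eta I+Z^TZ)^{-1}$ and $U=ZW^{1/2}$, padded with zero rows outside $B$. For small $H\in\mathbb R^{N\times r}$,
$$\psi(Z^B+HW^{-1/2})=\big\|(U+H)(I+U^TH+H^TU+H^TH)^{-1/2}\big\|_{2,1}.$$
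The matrix on the right is $U+H-\frac12U(U^TH+H^TU)+O(\|H\|^2)$. Since $U^T\operatorname{sgn}(U)$ is symmetric, expanding the row norms gives
$$\psi(Z^B+HW^{-1/2})-\psi(Z^B)=\langle F(U),H\rangle+\sum_{n:\,u_n=0}\|h_n\|+O(\|H\|^2). \tag{4}$$
The perturbation is feasible exactly when $H_B=-\sum_{j\notin B}A_B^{-1}a_jh_j^T$. In that case
$$\langle F(U),H\rangle=-\sum_{j\notin B}\langle F(U)_B^TA_B^{-1}a_j,\,h_j\rangle .$$
If $\rho_B<1$, the first order part of (4) is at least $(1-\rho_B)\sum_{j\notin B}\|h_j\|\ge c\|H\|$ for some $c>0$. If $\rho_B>1$ and the support is $B$, choose a maximizing $j$, take $h_j$ in the direction of $F(U)_B^TA_B^{-1}a_j$, and set the other rows outside $B$ to zero. The first order part is then $(1-\rho_B)\|h_j\|<0$. ∎

For $\gamma=0$ the test has a second form. Let $Q\in\mathbb R^{m\times M}$ have orthonormal rows and kernel equal to the column space of $Y$, and put $\tilde A=QA$. Then $U$ is an orthonormal basis of $\ker\tilde A_B$, and
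$$F(U)^TA_B^{-1}a_j=\operatorname{sgn}(U)^Tc,\qquad c=(I-UU^T)A_B^{-1}a_j=\tilde A_B^\dagger\tilde a_j. \tag{5}$$

**Remark 3.2.** The assumption $K=r$ loses nothing. After a rotation, $Y=(Y',0)$ with $Y'$ of full column rank, and feasible matrices are $Z=(Z',Z'')$ with $AZ'=Y'$ and $AZ''=0$. Appending $Z''\neq0$ increases $Z(\eta I+Z^TZ)^\dagger Z^T$ by a non-zero positive semidefinite matrix, so it strictly increases $\psi$. Hence $(Z',0)$ is a (strict) local minimizer if and only if $Z'$ is one.

### 3.2. The regularized problem

**Proposition 3.3.** *Suppose that $\rho_B<1$ and $Z^B$ has support $B$. If $\alpha>0$ and $\|\tilde Y-Y\|$ are small enough, then*
$$\Psi_\gamma(Z)+\frac1{2\alpha}\|AZ-\tilde Y\|_{\rm Fro}^2$$
*has a strict local minimizer with support $B$.*

*Proof.* Let $Z^B(Y')$ be the basic solution for data $Y'$. On a small closed ball around $Y$, it has support $B$, the number $\rho_B$ stays below one, and the remainder in (4) is uniform. Thus, for some $c>0$,
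$$\Psi_\gamma(Z)\ge\Psi_\gamma(Z^B(AZ))+c\|Z_{B^c}\|$$
whenever $AZ$ is in the ball and $Z_{B^c}$ is small. The function $h(Y')=\Psi_\gamma(Z^B(Y'))$ is smooth on the ball. For small $\alpha$, the function $h(Y')+\|Y'-\tilde Y\|^2_{\rm Fro}/(2\alpha)$ is strictly convex there. Its minimizer $Y^*$ is within $O(\alpha)$ of $\tilde Y$, hence interior. Then $Z^B(Y^*)$ is the required matrix. ∎

These minimizers are fixed points of the proximal gradient method of [10]; see [10, Corollary 6.3].

## 4. Gaussian measurements

In this section $A$ has independent standard normal entries, $X$ is deterministic, and $s<M$. All quantities may depend on $M$. We assume
$$M\to\infty,\qquad \log N=o(\sqrt M/\log M),\qquad \nu:=1-M/N\ \text{ is bounded away from } 0. \tag{6}$$
Let $\mu=\max_n x_n^T(X^TX)^{-1}x_n$ be the largest leverage score of $X$.

**Theorem 4.1.** *Suppose that $\mu\log(2r)\to0$, that $\eta\|(X^TX)^{-1}\|=O(1)$, and that*
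$$\frac{M}{2r^2}+\frac{\eta^2}{\nu^2r}\operatorname{tr}\big((X^TX)^{-2}\big)\to\tau\in[0,\infty].$$

1. *If $\tau<1$, the fraction of bases $B$ for which $Z^B$ is a strict local minimizer of (1) with support $B$ tends to one in probability.*
2. *If $\tau>1$, the fraction of bases $B$ for which $Z^B$ is a local minimizer tends to zero in probability.*

The condition on $\mu$ holds with high probability if the non-zero rows of $X$ are independent standard Gaussian vectors, $s\to\infty$, and $r\log r=o(s)$. For $\gamma=0$ and bases that miss the true support, it can be dropped.

**Theorem 4.2.** *Let $\gamma=0$, $N>M+s$ and $M/(2r^2)\to\tau\in[0,\infty]$. For arbitrary $X$, conclusions 1 and 2 hold among the $\binom{N-s}{M}$ bases disjoint from $S$.*

We begin with three classical distributional identities.

**Lemma 4.3.** *Let $A_B\in\mathbb R^{M\times M}$, $G\in\mathbb R^{M\times r}$ and $a\in\mathbb R^M$ be independent and standard Gaussian. Write $C=A_B^{-1}G=VR$, where $R=(C^TC)^{1/2}$.*

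1. *$V$ is uniformly distributed among matrices with orthonormal columns and is independent of $R$.*
2. *$R^{-2}=(G^TG)^{-1/2}\mathcal W(G^TG)^{-1/2}$, where $\mathcal W$ is a standard $r\times r$ Wishart matrix with $r$ degrees of freedom.*
3. *Given $C$, the vector $A_B^{-1}a$ is distributed as $(I+CC^T)^{1/2}g/\chi_{r+1}$, with $g$ standard Gaussian and independent of $\chi_{r+1}$.*

*Proof.* Part 1 holds because the law of $C$ is invariant under orthogonal maps on the left. Part 2 is [9, Theorem 3.2.11], applied to $C^TC=G^T(A_BA_B^T)^{-1}G$ with $G$ fixed. For part 3, put $v=A_B^{-1}a$. The density of $(C,v)$ is proportional to
$$\int|\det H|^{r+1}e^{-\frac12\operatorname{tr}H(I+CC^T+vv^T)H^T}dH\ \propto\ \det(I+CC^T+vv^T)^{-(M+r+1)/2}.$$
As a function of $v$, this is proportional to $(1+v^T(I+CC^T)^{-1}v)^{-(M+r+1)/2}$, which is the stated Student density. ∎

Now fix a basis $B$ for which $\Sigma=X_{B^c}^TX_{B^c}$ is invertible. Put
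$$\xi_n=\Sigma^{-1/2}x_n,\qquad \varepsilon=\max_n\|\xi_n\|,\qquad \Delta=X_B\Sigma^{-1/2}.$$

**Proposition 4.4.** *Assume one of the following:*

- (A) *$r=o(M)$, $\varepsilon\to0$, $\|\Delta\|=O(1)$ and $\eta\|\Sigma^{-1}\|=O(1)$;*
- (B) *$\eta=0$, $\Delta=0$, and $\xi_j=0$ for some $j\notin B$.*

*Then $Z^B$ almost surely has support $B$. If $\frac{M}{2r^2}+\frac{\eta^2}{r}\operatorname{tr}(\Sigma^{-2})\to\tau\in[0,\infty]$, then $\rho_B^2\to\tau$ in probability.*

*Proof.* Write $p=r/M$, $\lambda=p^{-1/2}$ and $F=F(U)$.

*Step 1: reduction to a quadratic form.* Since $\sum_{j\notin B}\xi_j\xi_j^T=I$, the matrix $G=\sum_{j\notin B}a_j\xi_j^T$ is standard Gaussian. For $j\notin B$, the vector $a_j-G\xi_j$ is independent of $(A_B,G)$ and has covariance $(1-\|\xi_j\|^2)I$. In the notation of Lemma 4.3,
$$A_B^{-1}Y=(C+\Delta)\Sigma^{1/2}.$$
As $C$ has a density, no row vanishes. Moreover $F$ is a function of $C$. By Lemma 4.3(3), given $C$,
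$$F^TA_B^{-1}a_j\ \overset{d}{=}\ F^TC\xi_j+\sqrt{1-\|\xi_j\|^2}\;\frac{\Omega^{1/2}g}{\chi_{r+1}},\qquad \Omega=F^T(I+CC^T)F, \tag{7}$$
where now $g$ is standard Gaussian in $\mathbb R^r$.

*Step 2: comparison of $U$ and $V$.* In case (B) we take $U=V$, and then $C^TF=0$. In case (A), put
$$\delta=\Delta R^{-1},\qquad \Gamma=\eta R^{-1}\Sigma^{-1}R^{-1},\qquad T=\big(\Gamma+(V+\delta)^T(V+\delta)\big)^{-1/2}.$$
Since $A_B^{-1}Y=(V+\delta)R\Sigma^{1/2}$, the matrix $U=(V+\delta)T$ satisfies (3), and $I-U^TU=T\Gamma T$.

We have $G^TG/M=I+o_P(1)$ and $\|\mathcal W\|=O_P(r)$. Lemma 4.3(2) therefore gives $\|R^{-1}\|=O_P(\sqrt p)$, while Lemma A.1(4) gives $\|V^T\Delta\|=O_P(\sqrt p)$. Consequently
$$T-I=O_P(p),\qquad I-U^TU=O_P(p),\qquad U-V=O_P(\sqrt p),\qquad \|\delta_n\|\le O_P(\sqrt p)\|\xi_n\|, \tag{8}$$
the last bound being uniform in $n\in B$.

*Step 3: the case $\tau=\infty$.* Here $r=o(\sqrt M)$. We first show that $\|F-F(V)\|_{\rm Fro}^2=o_P(M/r)$, which needs proof only in case (A). Write
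$$F-F(V)=(I-UU^T)(\operatorname{sgn}U-\operatorname{sgn}V)+(VV^T-UU^T)\operatorname{sgn}V.$$
The normalizations of two vectors $v,v'$ differ by at most $2\min\{1,\|v'-v\|/\|v\|\}$. Thus (8) yields
$$\|F-F(V)\|_{\rm Fro}^2\le O_P(1)\Big(r+\sum_{n\in B}\min\Big\{1,\frac{p\|\xi_n\|^2}{\|v_n\|^2}\Big\}\Big).$$
For $r\ge3$ we have $\mathbb E[p/\|v_n\|^2]=p(M-2)/(r-2)\le3$, so the sum is $O_P(\|\Delta\|_{\rm Fro}^2)=O_P(r)$. For $r\le2$, the variable $M\|v_n\|^2$ converges in law to $\chi_r^2$ and $\varepsilon\to0$, so the sum is $o_P(M)$. This proves the claim.

By Lemma A.1(2), it follows that $\operatorname{tr}\Omega/r\ge\|F\|^2_{\rm Fro}/r\to\infty$ in probability. Next, Markov's inequality and the bound $\mathbb Ee^{-u\,g^T\Omega g}\le(1+2u\operatorname{tr}\Omega)^{-1/2}$ give
$$\mathbb P(g^T\Omega g\le t\mid C)\le\sqrt{et/\operatorname{tr}\Omega}.$$
By Anderson's inequality, the shift in (7) can only reduce the probability of a centered ball. Choose $j\notin B$ with $\|\xi_j\|\to0$. Since $\chi_{r+1}^2=O_P(r)$, we conclude that $\rho_B\to\infty$ in probability.

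*Step 4: the matrix $\Omega$ when $\tau<\infty$.* Now $M/r^2=O(1)$, so $\beta:=\sqrt{\log M/r}\to0$. Let $D$ and $D_0$ be the diagonal matrices with entries $1/\|u_n\|$ and $1/\|v_n\|$. Lemma A.1(3) gives $D_0-\lambda I=O_P(\lambda\beta)$. Since $F(V)=(I-VV^T)(D_0-\lambda I)V$, we obtain the first of the estimates
$$\|F(V)\|^2=O_P(\log M),\qquad \frac1r\|F(V)\|^2_{\rm Fro}=\frac M{2r^2}+o_P(1). \tag{9}$$
For the second, pass to a subsequence on which $M/r^2$ converges. Use Lemma A.1(1) if the limit is zero, and Lemma A.1(2) otherwise.

Consider case (A). Since $\delta$ is independent of $V$, each $\langle v_n,\delta_n\rangle$ is distributed as $\|\delta_n\|$ times a coordinate of a uniform unit vector in $\mathbb R^M$. A union bound and (8) give $|\langle v_n,\delta_n\rangle|\le O_P(p\beta)\|\xi_n\|$. Hence, uniformly in $n\in B$,
$$\big|\,\|u_n\|^{-1}-\|v_n\|^{-1}\big|\le O_P(\lambda)\big(p+(\beta+\varepsilon)\|\xi_n\|\big).$$
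In particular $D-\lambda I=o_P(\lambda)$. Applying Lemma A.1(4) to the diagonal matrix with entries $\|\xi_n\|$, $n\in B$, we also get
$$(D-D_0)V=O_P(\sqrt p+\beta+\varepsilon)=o_P(1).$$
Now use the identity
$$\begin{aligned}F-F(V)={}&(I-UU^T)\big[(D-\lambda I)(U-V)+(D-D_0)V\big]\\&+(VV^T-UU^T)(D_0-\lambda I)V+\lambda U(I-U^TU).\end{aligned}$$
By (8) and the preceding bounds every term is $o_P(1)$, so
$$F=F(V)+o_P(1). \tag{10}$$

It remains to estimate $C^TF$. From $C=UT^{-1}R-\Delta$ and $U^TF=T\Gamma T\,U^TDU$ we obtain
$$C^TF=\eta\Sigma^{-1}R^{-1}T\,U^TDU-\Delta^TF=\eta\lambda\Sigma^{-1}R^{-1}-\Delta^TF(V)+o_P(1).$$
By Lemma A.1(1), $\mathbb E\|\Delta^TF(V)\|^2_{\rm Fro}\le\|\Delta\|_{\rm Fro}^2/r=O(1)$. By Lemma 4.3(2), $\lambda^2R^{-2}=\mathcal W/r+o_P(1)$. Therefore $\|C^TF\|=O_P(1)$ and
$$\frac1r\|C^TF\|^2_{\rm Fro}=\frac{\eta^2}{r^2}\operatorname{tr}(\Sigma^{-2}\mathcal W)+o_P(1)=\frac{\eta^2}{r}\operatorname{tr}(\Sigma^{-2})+o_P(1). \tag{11}$$
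The last step holds because the Wishart term has variance $O(r^{-2})$.

Combining (9), (10) and (11), we have in both cases (A) and (B)
$$\operatorname{tr}\Omega/r=\tau+o_P(1),\qquad\|\Omega\|=O_P(\log M),\qquad\max_{j\notin B}\|F^TC\xi_j\|=o_P(1).$$

*Step 5: the maximum over $j$.* By Gaussian concentration, with conditional probability at least $1-4N^{-2}$,
$$\big|\|\Omega^{1/2}g\|-\sqrt{\operatorname{tr}\Omega}\big|\le3\sqrt{\|\Omega\|\log N},\qquad |\chi_{r+1}-\sqrt{r+1}|\le3\sqrt{\log N}.$$
Both errors are $o_P(\sqrt r)$ by (6). A union bound in (7) gives, uniformly in $j\notin B$,
$$\|F^TA_B^{-1}a_j\|=\sqrt{(1-\|\xi_j\|^2)\tau}+o_P(1).$$
Since $\min_{j\notin B}\|\xi_j\|\to0$, the proposition follows. ∎

*Proof of Theorems 4.1 and 4.2.* Choose $B$ uniformly at random. The matrices $(X^TX)^{-1/2}x_nx_n^T(X^TX)^{-1/2}$ sum to $I$ and have norm at most $\mu$. For $0<t<1$, the matrix Chernoff inequality for sampling without replacement [14, Theorem 2.2] shows that
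$$(1-t)\nu X^TX\preceq\Sigma\preceq(1+t)\nu X^TX$$
with probability at least $1-2r\exp(-t^2\nu/(3\mu))$. Let $t\to0$ slowly. Then all but a vanishing fraction of the bases satisfy (A), where $r\le\mu s=o(M)$. For these bases the eigenvalues of $\Sigma$ and $\nu X^TX$ agree up to factors $1\pm t$, so the two definitions of $\tau$ coincide.

Proposition 4.4 applies to every sequence of such bases, hence uniformly over them. By Lemma 3.1, the expected fraction of bases violating the conclusion tends to zero. Markov's inequality proves Theorem 4.1. For Theorem 4.2, argue in the same way, noting that every basis disjoint from $S$ satisfies (B). ∎

**Remark 4.5.** In Theorem 4.1(1), Step 4 shows that almost all bases have $\psi(Z^B)=(1+o_P(1))\sqrt{rM}$, while $\psi(X)\le\sqrt{rs}$. These local minimizers are therefore not global when $\limsup s/M<1$. If $X^TX=\sigma^2I$ and $r>\sqrt{M/2}$, formula (2) locates the point of the continuation path at which they become typical:
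$$\frac{\gamma}{1-\gamma}=\Big(1-\frac MN\Big)\sigma^2\sqrt{1-\frac M{2r^2}}.$$

## 5. Arbitrary measurement matrices

We now set $\gamma=0$ and drop all probabilistic assumptions.

**Theorem 5.1.** *Let $A$ have full spark and let $Y$ have rank $r=M-m$, where $1\le m\le M/3$. Every set $J$ of $M-3m$ indices is contained in a basis $B$ with $\rho_B^2\le m/(m+1)$. Consequently, the number of strict local minimizers of (1) is at least*
$$\binom NM\binom N{3m}^{-1}\binom Nm^{-1}\ \ge\ \binom NM\Big(\frac{eN}m\Big)^{-4m}.$$
*If $r>3M/4$, there are always at least two.*

For $m=o(M)$ and $N\ge2M$ the bound is $\binom NM^{1-o(1)}$.

*Proof.* Assume first that all $m\times m$ minors of $\tilde A$ are non-zero. For $|L|\ge M$, let $P^L$ be the orthogonal projector onto $\ker\tilde A_L$. Its diagonal entries are
$$P^L_{nn}=\frac{\det(\tilde A_{L\setminus n}\tilde A_{L\setminus n}^T)}{\det(\tilde A_L\tilde A_L^T)}>0.$$
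Define
$$\Phi(L)=\det(\tilde A_L\tilde A_L^T)\prod_{n\in L}P^L_{nn},$$
and let $B$ maximize $\Phi$ among the bases containing $J$.

Fix $j\notin B$. Put $L=B\cup\{j\}$, $P=P^L$ and $q_{ni}=P_{ni}^2/(P_{nn}P_{ii})$ for $n\neq i$. With $c$ as in (5), the vector $e_j-c$ lies in $\ker\tilde A_L$ and is orthogonal to $\ker\tilde A_B$. Thus
$$P=P^B+\frac{(e_j-c)(e_j-c)^T}{1+\|c\|^2}.$$
Writing $w_n^2=\|u_n\|^2=P^B_{nn}$, we read off
$$w_n^2=P_{nn}(1-q_{nj}),\qquad \frac{c_n^2}{w_n^2}=(1+\|c\|^2)\frac{q_{nj}}{1-q_{nj}}. \tag{12}$$
The same computation applies to the removal of any $i\in L$, and gives
$$\Phi(L\setminus i)=\Phi(L)\prod_{n\ne i}(1-q_{ni}). \tag{13}$$

Since $P$ is a projector of corank $m$,
$$\sum_{i\in L}P_{ii}\sum_{n\neq i}q_{ni}=\sum_{n\in L}(1-P_{nn})=m,\qquad \sum_{i\in L\setminus J}P_{ii}\ge(3m+1)-m.$$
Some $i\in L\setminus J$ therefore has $\sum_{n\ne i}q_{ni}\le m/(2m+1)$. The basis $L\setminus i$ contains $J$. By (13) and the maximality of $B$,
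$$\prod_{n\ne j}(1-q_{nj})\ge\prod_{n\ne i}(1-q_{ni})\ge\frac{m+1}{2m+1}.$$
It follows that
$$t:=\sum_{n\in B}\frac{q_{nj}}{1-q_{nj}}\le\prod_{n\in B}\frac1{1-q_{nj}}-1\le\frac m{m+1}.$$
By (12),
$$\sum_{n:\,w_n>0}c_n^2(w_n^{-2}-1)=t-(1-t)\|c\|^2\le\frac m{m+1}. \tag{14}$$

For general $Y$, choose data converging to $Y$ for which the minors are non-zero. This is possible because $\det(Y,A_{L})$ is a non-zero polynomial in $Y$ whenever $|L|=m$. Along a subsequence the chosen basis is a fixed $B$. The quantities $c$ and $w_n$ are continuous in $Y$, and all summands in (14) are non-negative. Hence the sum in (14) is at most $m/(m+1)$ in the limit as well.

Since $U^Tc=0$, $\|U\|=1$ and $w_n\le1$, we conclude that
$$\|\operatorname{sgn}(U)^Tc\|^2=\Big\|\sum_{w_n>0}c_n(w_n^{-1}-1)u_n\Big\|^2\le\sum_{w_n>0}c_n^2(w_n^{-1}-1)^2\le\frac m{m+1}.$$
By (5), this proves the first assertion.

Counting pairs $J\subset B$ gives at least
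$$\binom N{M-3m}\Big/\binom M{3m}=\binom NM\Big/\binom{N-M+3m}{3m}$$
bases with $\rho_B<1$. Each basic solution has at least $r$ non-zero rows, so it arises from at most $\binom{N-r}m$ bases. Lemma 3.1 gives the stated count.

Finally, let $M>4m$. Take one strict local minimizer and $r$ indices in its support. Choose $J$ containing $m+1$ other indices. No basis containing $J$ contains all the chosen $r$ indices, so we obtain a second minimizer. ∎

Without assumptions on $A$, a rank proportional to $M$ is needed to force a second local minimizer. We have not optimized the constants.

**Example 1.** For $M\ge101r+100$ and $N=M+1$, there is a full spark instance with $s=r+1$ in which $X$ is the only local minimizer.

Put $d=r+1$, $k=N-d\ge100d$ and $u=d^{-1/2}(1,\dots,1)^T\in\mathbb R^d$. Let $\Theta\in\mathbb R^{N\times d}$ have rows
$$\theta_n=e_n-(1-2^{-1/2})d^{-1/2}u\quad(n\le d),\qquad\theta_n=u/\sqrt{2k}\quad(n>d).$$
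Then $\Theta^T\Theta=I$. Let the columns of $X$ be a basis of $\Theta(u^\perp)$, and let $\ker A$ be spanned by $\Theta u$. This vector has no zero entry, so $A$ has full spark.

Feasible matrices correspond homeomorphically to the column spaces $\Theta(q^\perp)$, where $q=u\cos\phi+y\sin\phi$ with $y\perp u$, $\|y\|=1$ and $0\le\phi<\pi/2$. Fix $y$ and put $t_n=\langle\theta_n,q\rangle$. The objective is
$$h(\phi)+b\sin\phi,\qquad h=\sum_{n\le d}w_n,\quad w_n=\sqrt{\|\theta_n\|^2-t_n^2},\quad b=\sqrt{k/2}\ge5\sqrt{2d}.$$
With primes denoting derivatives in $\phi$, we have $\sum t_n^2\le1$, $\sum (t_n')^2\le1$ and $|t_n'|\le w_n$. Since $\|\theta_n\|^2\ge3/4$ for $n\le d$, at most one of these $w_n$ is below $1/2$. From $w_n'=-t_nt_n'/w_n$ we see that $h$ is $3$-Lipschitz. The objective is thus strictly increasing where $b\cos\phi>3$.

Where $b\cos\phi\le3$, we have
$$w_n\ge\langle\theta_n-t_nq,u\rangle\ge(2d)^{-1/2}-\cos\phi\ge2/b.$$
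Since $w_n''\le t_n^2/w_n$, the second derivative of the objective there is at most $b/2-b\sin\phi<0$. The only local minimizer is therefore $\phi=0$, which is $X$.

## 6. Maximal rank

Let $\gamma=0$ and $r=s<M$. By [10, Theorem 3.3], every local minimizer other than $X$ is spurious. Theorem 4.1 does not apply, because $\mu=1$.

**Theorem 6.1.** *Let $A$ be Gaussian and assume (6). If $s\to\infty$ and $M/(2\nu^2s^2)\to\tau\in[0,\infty]$, then conclusions 1 and 2 of Theorem 4.1 hold.*

*Proof.* The column space of $Y$ is that of $A_S$. Thus $\tilde a_n=0$ for $n\in S$, and the other columns of $\tilde A$ are independent standard Gaussian vectors in $\mathbb R^m$.

By (5), zero columns have no effect on $\rho_B$. One outside $B$ gives $c=0$. One inside $B$ splits a coordinate vector off $\ker\tilde A_B$, and the corresponding entry of every $c$ vanishes. Put $k=|S\setminus B|$ and suppose $k\ge1$. Then $\rho_B$ has the same law as in an instance with rank and sparsity $k$, with $M'=m+k$ measurements, and with a basis disjoint from the support. Also $Z^B$ has support $B$ almost surely, since any $m$ of the $m+k$ Gaussian columns of $\tilde A_B$ span $\mathbb R^m$.

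For all but a vanishing fraction of the bases, $k=(1+o(1))\nu s$ and $B^c\not\subset S$. For these, $M'\ge(1+o(1))\nu M$, so the reduced instance satisfies (6) and (B). If $\tau>0$, then $s=O(\sqrt M)$ and $M'/M\to1$. If $\tau=0$, it suffices that $M'\le M$. In either case $M'/(2k^2)\to\tau$. Proposition 4.4, Lemma 3.1 and Markov's inequality finish the proof. ∎

A vanishing fraction does not mean that spurious minimizers are absent. At maximal rank they persist for every number of measurements $M<N$.

**Proposition 6.2.** *Fix $X$ with $r=s<M$. For almost every $A$ and every $S_0\subset S$ with $|S_0|\le N-M$, problem (1) has a local minimizer whose support meets $S$ exactly in $S\setminus S_0$. In particular, there are at least $2^s$ local minimizers if $N\ge M+s$.*

*Proof.* Regard $ow\ell_{2,1}$ as the function $\sum_n\sqrt{\ell_n}$ of a subspace, where $\ell_n$ are the diagonal entries of its orthogonal projector. Feasible column spaces lie in
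$$\ker\tilde A=\mathbb R^S\oplus\mathcal E,\qquad\mathcal E=\ker\tilde A_{S^c},\qquad\dim\mathcal E=N-M.$$
Let $k=|S_0|$ and $S_1=S\setminus S_0$. Let $\mathcal V'$ minimize the functional over the $k$-dimensional subspaces of $\mathcal E$, with value $f$. By full spark, $\mathcal E$ contains no coordinate vector, so the leverage scores of $\mathcal V'$ are smaller than $b^2$ for some $b\in(0,1)$.

We claim that $\mathcal V^*=\mathbb R^{S_1}\oplus\mathcal V'$ is a local minimizer among $s$-dimensional subspaces of $\ker\tilde A$. Split a nearby subspace orthogonally as $\mathcal V_0\oplus\mathcal V_1$, where $\mathcal V_0$ consists of its vectors that vanish on $S_1$. Then $\dim\mathcal V_0=k$, and the scores split as $\ell_n=\ell_n^0+\ell_n^1$. Put
$$t=\sum_{n\in S_0}\ell_n,\qquad t'=\sum_{n\notin S}\ell^1_n.$$
Restricting an orthonormal basis of $\mathcal V_0$ to $S^c$ gives a matrix with columns in $\mathcal E$ and singular values at least $\sqrt{1-t}$. Hence $\sum_{n\notin S}\sqrt{\ell_n^0}\ge(1-t)f$.

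Close to $\mathcal V^*$ we have $\ell_n\le b^2$ on $S^c$ and $\ell_n\ge b^2$ on $S_1$. Also $\sum_{S_1}(1-\ell_n)\le t+t'$. Therefore
$$\sum_{S^c}\sqrt{\ell_n}\ge(1-t)f+\frac{t'}{2b},\qquad\sum_{S_0}\sqrt{\ell_n}\ge\sqrt t,\qquad\sum_{S_1}\sqrt{\ell_n}\ge|S_1|-\frac{t+t'}{2b}.$$
For small $t$ the total is at least $f+|S_1|$, which proves the claim.

The subspace $\mathcal V^*$ is the column space of a feasible matrix if $A$ is injective on it. Let $U'$ be a basis matrix of $\mathcal V'$. Injectivity means that the $k\times k$ matrix $(A_S^\dagger A_{S^c}U')_{S_0}$ is invertible. Fix $A_S$ and $(I-A_SA_S^\dagger)A_{S^c}$. These determine $\mathcal E$, so we may fix $U'$, while $A_S^\dagger A_{S^c}$ remains free. The determinant is a non-zero polynomial in this free matrix. The set of $A$ for which the proposition fails is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. ∎

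## Appendix A. Properties of random orthonormal matrices

Let $V\in\mathbb R^{M\times r}$ be uniformly distributed among matrices with orthonormal columns, where $1\le r<M$ and $M\to\infty$. Put
$$\lambda=\sqrt{M/r},\qquad\kappa_r=\operatorname{Var}(\chi_r)/r=1-(\mathbb E\chi_r)^2/r.$$
Recall that $0<r\kappa_r\le1$ and $r\kappa_r\to1/2$ as $r\to\infty$. This limit is the source of the constant in $\sqrt{M/2}$.

We use the Poincaré inequality for Lipschitz functions,
$$\operatorname{Var}f(V)\le\frac{c_0}M\,\mathbb E\|\nabla f(V)\|_{\rm Fro}^2, \tag{15}$$
with an absolute constant $c_0$. It follows from the logarithmic Sobolev inequality on $SO(M)$ [8, Theorem 5.16], applied to the first $r$ columns.

**Lemma A.1.**

1. *$\mathbb E[F(V)F(V)^T]\preceq I/r$.*
2. *If $r=o(M)$, then $\|F(V)\|_{\rm Fro}^2=(1+o_P(1))M\kappa_r$.*
3. *If $\log M=o(r)$, then $\max_n|\lambda\|v_n\|-1|=O_P(\sqrt{\log M/r})$.*
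4. *If $r=o(M)$ and $H$ is deterministic with $\|H\|=O(1)$ and $\|H\|_{\rm Fro}^2=O(r)$, then $\|HV\|=O_P(\sqrt{r/M})$.*

*Proof.* Let $w_n=\|v_n\|$, let $\bar w$ be their average, and put $f=(\sum_n(w_n-\bar w)^2)^{1/2}$. Let $\Lambda=V^T\operatorname{sgn}(V)$, and let $\Lambda_0$ be its traceless part. Since $\operatorname{tr}\Lambda=M\bar w$ and $\sum w_n^2=r$,
$$\|F(V)\|_{\rm Fro}^2=M-\|\Lambda\|^2_{\rm Fro}=\frac Mrf^2-\|\Lambda_0\|_{\rm Fro}^2. \tag{16}$$
The product of $w_1$ with an independent $\chi_M$ is distributed as $\chi_r$. Hence
$$\kappa':=1-\lambda^2(\mathbb Ew_1)^2=\frac{\kappa_r-\kappa_M}{1-\kappa_M}\le\kappa_r,\qquad \mathbb Ef^2=r\kappa'-M\operatorname{Var}\bar w. \tag{17}$$
In particular $\mathbb E\|F(V)\|^2_{\rm Fro}\le M/r$. Invariance under signed permutations of the rows shows that $\mathbb E[F(V)F(V)^T]$ is a multiple of the identity. This proves part 1.

The functions $f$ and $\sqrt M\,\bar w$ are $1$-Lipschitz, so by (15) their variances are $O(1/M)$. For $r=o(M)$, equation (17) then gives $f^2=(1+o_P(1))r\kappa_r$. Since $M\kappa_r\to\infty$, part 2 will follow from (16) once we show that $\mathbb E\|\Lambda_0\|^2_{\rm Fro}=O(1)$.

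Because $V^TV=I$, we can write
$$\Lambda-\lambda I=\sum_n\varphi(v_n),\qquad\varphi(v)=vv^T(\|v\|^{-1}-\lambda).$$
With $\hat v=v/\|v\|$, the derivative of $\varphi$ in direction $h$ is
$$(h\hat v^T+\hat vh^T)(1-\lambda\|v\|)-\langle\hat v,h\rangle\hat v\hat v^T.$$
Its squared Frobenius norms, summed over an orthonormal basis of directions, are at most $8r(1-\lambda\|v\|)^2+2$. By (17),
$$\mathbb E(1-\lambda w_1)^2=2(1-\lambda\mathbb Ew_1)\le2\kappa'\le2/r.$$
Summing (15) over the entries of $\Lambda$ gives $\mathbb E\|\Lambda-\mathbb E\Lambda\|^2_{\rm Fro}\le18c_0$. By invariance under orthogonal maps on the right, $\mathbb E\Lambda$ is a multiple of the identity. Thus $\mathbb E\|\Lambda_0\|^2_{\rm Fro}\le18c_0$, and part 2 follows.

For part 3, $w_n^2$ is distributed as $\sum_{i\le r}g_i^2/\sum_{i\le M}g_i^2$ with independent standard normal $g_i$. Apply the chi-squared tail bounds to the numerator and denominator, and take a union bound over $n$.

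For part 4, write $V=G(G^TG)^{-1/2}$ with $G$ standard Gaussian. Then $\|(G^TG)^{-1/2}\|=O_P(M^{-1/2})$, and $\mathbb E\|HG\|\le\|H\|_{\rm Fro}+\sqrt r\|H\|$ by [4, Proposition 10.1]. ∎
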